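# The Cost of Convexifying a Neural Graph in Each Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao (2018) argues that tree-structured neural graphs are nearly convex in each variable, and that a slight modification makes them convex. We determine when the first property implies the second. With one variable of dimension $d$, a convexity defect $\varepsilon$ can be removed by changing the objective by $O(\varepsilon\log d)$. We show that this classical theorem fails with two variables. There is a smooth objective on two unit balls that has defect $1/d$ in each variable, yet lies at constant distance from every function convex in each variable. The threshold $1/d$ is optimal up to a constant factor. For objectives with Hessian trace bounded by $\tau$, the worst-case cost of convexification is $\Theta(\sqrt{\varepsilon\tau})$, and weight noise with weight decay attains it. The lower bound is built from tree codes.

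## 1 Introduction

A neural graph computes a scalar objective from several variables, typically weight matrices. Xiao [14] studies its convexity one variable at a time. That paper proposes a sufficient condition at each node, describes tree-structured graphs as nearly convex in each variable, and introduces a scale mechanism to remove the remaining non-convexity. This suggests a general principle: ***an objective that is nearly convex in each variable can be made convex in each variable by a small change.***

The word "nearly" is not quantified in [14]. We measure it by the *defect*, the largest amount by which the objective exceeds one of its chords when a single variable moves. This is the loss barrier for interpolating one layer. An objective within $\varepsilon/2$ of a function convex in each variable has defect at most $\varepsilon$, so a small defect is necessary for convexification. We ask how small it must be to be sufficient.

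We allow every mechanism that keeps the same variables. It may rescale activations, add regularizers, or replace the whole graph. Its *cost* is the largest change it makes to the objective.

With one variable, the cost is nearly proportional to the defect. With many variables, defects simply add up: the function $-|z|^2$ on $[-d^{-1/2},d^{-1/2}]^d$ has defect $1/d$ in each of its $d$ scalar variables and cost $1/2$. One might therefore expect two variables to cost about twice as much as one. We prove that ***two variables of dimension $d$ can be as bad as $d$ separate variables.***

**Contributions.** **(1.)** For 1-Lipschitz objectives on two $d$-dimensional unit balls, the worst-case cost tends to zero if and only if $\varepsilon d\to0$. The lower bound holds for smooth objectives and for tree-structured tanh graphs. **(2.)** For Hessian trace bounded by $\tau\ge\varepsilon$, the worst-case cost over all dimensions is $\Theta(\sqrt{\varepsilon\tau})$. **(3.)** No bound of the form $C(d)\,\varepsilon$ holds, even for two scalar weights.

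## 2 Related Work

The closest earlier result is the theorem of Hyers and Ulam [7], with the logarithmic constant given by Cholewa [5]. It states that a function with defect $\varepsilon$ on a convex subset of $\mathbb R^d$ is within $O(\varepsilon\log(d+1))$ of a convex function. Dilworth, Howard and Roberts [6] study extremal approximately convex functions, and we borrow the idea of taking the largest such function below prescribed values. To our knowledge, stability for convexity in each variable had not been determined.

Aumann and Hart [1] relate functions convex in each of two variables to bi-martingales, which move one variable at a time. We use this duality throughout. Matoušek [10] shows that directionally convex hulls can be very non-robust, in the different sense that the envelope of a distance function can be tiny far from the hull.

The number of steps of a bi-martingale also appears as round complexity in secure computation [2] and Bayesian conversations [11]. In information complexity, the two-bit AND function needs unboundedly many rounds [9, 3]. Our scalar example in Section 6.2 adapts the staircase protocol from that work. Braverman and Schneider [4] ask how the number of rounds needed for a given accuracy grows with the size of the problem. Theorem 1 gives a linear lower bound for a Euclidean analogue of this question, though not for information complexity itself. It uses Schulman's tree codes [13] and an interval-covering argument of the kind used in interactive coding.

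## 3 Notation, Splitting and Convexity

Let $\Theta$ be a product of convex sets, one for each variable. A function $F:\Theta\to\mathbb R$ is ***separately $\varepsilon$-convex*** if
$$F(\lambda z'+(1-\lambda)z'')\le\lambda F(z')+(1-\lambda)F(z'')+\varepsilon$$
whenever $\lambda\in[0,1]$ and $z',z''$ differ in at most one variable. For $\varepsilon=0$ we say *separately convex*. Define
$$\operatorname{cost}(F;\Theta)=\inf\Big\{\sup_\Theta|F-G| : G\text{ is separately convex on }\Theta\Big\}.$$
Norms are Euclidean, and $\Theta_d=\{(x,y)\in\mathbb R^d\times\mathbb R^d:|x|,|y|\le1\}$. A function is *1-smooth* if its gradient is 1-Lipschitz. The letters $c,C$ denote positive absolute constants, which we do not optimize.

A ***splitting process*** is a random walk down a finite binary tree whose vertices carry points. The point at an internal vertex is $\lambda z'+(1-\lambda)z''$, where $z',z''$ are the points at its children and differ in at most one variable. The walk moves to these children with probabilities $\lambda$ and $1-\lambda$.

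We write $Z_t$ for the point at time $t$, $\mathcal F_t$ for the history, and $N$ for the number of steps. For $t\ge N$, $Z_t$ equals the final point $Z_\infty$. Induction on the tree shows that every separately $\varepsilon$-convex $F$ satisfies
$$F(Z_0)\le\mathbb E F(Z_\infty)+\varepsilon\,\mathbb E N. \tag{1}$$

With two variables, $Z_t=(X_t,Y_t)$ is a martingale. Since each step moves only one variable, ***the product of an affine function of $X_t$ and an affine function of $Y_t$ is also a martingale.***

Finally, we consider words over the alphabet $\Sigma=\{-1,1\}^2$, and write $w_{\le j}$ for the prefix of $w$ of length $j$. We use the following theorem.

**Tree codes (Schulman [13]).** *There is an absolute constant $K$ such that, for every $T$, the nonempty words of length at most $T$ have labels $\gamma(w)\in\{1,\dots,K\}$ with the following property. If $u,v\in\Sigma^i$ have longest common prefix of length $p<i$, then*
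$$\#\{j\in(p,i]:\gamma(u_{\le j})\ne\gamma(v_{\le j})\}\ge\frac{i-p}{2}. \tag{2}$$

We give the empty word the label $1$.

## 4 Proof of the Lower Bound

We first construct a set that a splitting process can reach exactly, but cannot even approach in few steps. We then turn this set into an objective.

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For a word $w$ whose $i$-th letter is $(s_i,s_i')$, put
$$x^i(w)=s_i\,e_{\gamma(w_{\le i-1})},\qquad y^i(w)=s'_i\,e_{\gamma(w_{\le i-1})}.$$
We write points of $\mathbb R^{KT}\times\mathbb R^{KT}$ as
$$z=T^{-1/2}(x^1,\dots,x^T;\ y^1,\dots,y^T),\qquad z^i=(x^i,y^i).$$
Each $w\in\Sigma^T$ thus defines a point $z(w)$ whose two variables are unit vectors. Let $S=\{z(w):w\in\Sigma^T\}$.

Starting from the origin, choose the signs $s_1,s_1',s_2,s_2',\dots$ uniformly, filling in the corresponding blocks in this order. The direction of each block is known before its sign is chosen. This is therefore a splitting process with $2T$ steps. It stays in the unit balls and ends uniformly distributed on $S$. We call it the *canonical process*.

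**Theorem 1.** *Let $\eta=10^{-5}$. Every splitting process with $Z_0=0$ and $\mathbb E\operatorname{dist}(Z_\infty,S)^2\le\eta^4$ satisfies $\mathbb EN\ge T/6$.*

*Proof.* Let $W\in\Sigma^T$ be a word for which $z(W)$ is nearest to $Z_\infty$, with ties broken by a fixed rule. We will show that the process can settle only a few letters of $W$ per step.

**(1.) Predictions.** For a word $u$ of length $i$, let
$$P_t(u)=\Pr(W_{\le i}=u\mid\mathcal F_t).$$
Call $u$ *heavy* at time $t$ if $P_t(u)\ge1-\eta$. At most one word of each length is heavy at a given time, and prefixes of heavy words are heavy. At time $N$, every prefix of $W$ is heavy.

Let $t_i$ be the first time at which a word of length $i$ is heavy, and let $u_i$ be that word. These stopping times satisfy $t_1\le\dots\le t_T\le N$. For $1\le j<T$, put
$$r_j=t_{j+1},\qquad v_j=(u_{j+1})_{\le j}.$$
We regard $v_j$ as a prediction of $W_{\le j}$ made at time $r_j$. Call the index $j$

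- *wrong* if $v_j\ne W_{\le j}$;
- *exposed* if $\gamma(v_j)\ne\gamma(W_{\le j})$;
- *unstable* if the heavy word of length $j$ changes at least twice after time $r_j$, ignoring times at which no such word is heavy.

Also define the errors
$$\delta_i=\max_t\big|Z_t^i-\mathbb E[z^i(W)\mid\mathcal F_t]\big|.$$
The vector inside the norm is a martingale with final value $Z_\infty^i-z^i(W)$. Doob's $L^2$ inequality and Cauchy–Schwarz give
$$\sum_{i=1}^T\mathbb E\delta_i^2\le4\eta^4T,\qquad \sum_{i=1}^T\mathbb E\delta_i\le2\eta^2T. \tag{3}$$

By definition, a prediction is wrong with probability at most $\eta$. The next two steps improve this to $O(\eta^2)$ on average.

**(2.) Few indices are exposed.** Fix $j$ and put $i=j+1$. For $t\ge t_i$, define
$$U_t=1-\langle X_t^i,x^i(u_i)\rangle,\qquad V_t=1-\langle Y_t^i,y^i(u_i)\rangle.$$
Let $\tilde U,\tilde V\in[0,2]$ be the same expressions with $x^i(W),y^i(W)$ in place of $X^i_t,Y^i_t$. Both vanish if $W_{\le i}=u_i$. Both equal $1$ if $j$ is exposed, because the directions are then orthogonal. Since $u_i$ is heavy at time $t_i$,
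$$|U_{t_i}|,\ |V_{t_i}|\le2\eta+\delta_i,\qquad |U_\infty-\tilde U|,\ |V_\infty-\tilde V|\le\delta_i.$$
The word $u_i$ is known at time $t_i$, so $U_tV_t$ is a martingale from that time on. Therefore
$$\begin{aligned}
\Pr(j\text{ exposed})\le\mathbb E[\tilde U\tilde V]
&\le\mathbb E[U_\infty V_\infty]+\mathbb E[4\delta_i+\delta_i^2]\\
&=\mathbb E[U_{t_i}V_{t_i}]+\mathbb E[4\delta_i+\delta_i^2]\\
&\le8\eta^2+4\,\mathbb E\delta_i+3\,\mathbb E\delta_i^2.
\end{aligned}$$
By (3), the expected number of exposed indices is at most $17\eta^2T$.

**(3.) Few indices are wrong.** Suppose $v$ is heavy at a stopping time. For another word of the same length to become heavy later, the nonnegative martingale $1-P_t(v)$ must rise from at most $\eta$ to at least $1-\eta$. By the maximal inequality, this has conditional probability at most $\eta/(1-\eta)$. Applying this at time $r_j$ and again at the first change gives
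$$\Pr(j\text{ unstable})\le\Big(\frac{\eta}{1-\eta}\Big)^2\le2\eta^2.$$

Now let $k$ be wrong, and let $p<k$ be the length of the longest common prefix of $v_k$ and $W$. By (2), at least half of the indices $j\in(p,k]$ satisfy $\gamma((v_k)_{\le j})\ne\gamma(W_{\le j})$. Consider such a $j$.

- If $(v_k)_{\le j}=v_j$, then $j$ is exposed.
- Otherwise, the words $v_j$, $(v_k)_{\le j}$, $W_{\le j}$ are heavy at the respective times $r_j\le r_k\le N$, and consecutive ones differ. Then $j$ is unstable.

Take the largest wrong index with its interval $(p,k]$, then the largest wrong index that is at most $p$, and continue. The resulting intervals are disjoint and cover all wrong indices. At least half of each interval is exposed or unstable. Hence
$$\mathbb E\,\#\{\text{wrong indices}\}\le2(17+2)\eta^2T=38\eta^2T. \tag{4}$$

**(4.) Most predictions stay accurate.** Put $\beta=\eta/17$. Call $j$ *good* if
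$$\delta_j\le\beta\qquad\text{and}\qquad P_t(v_j)\ge1-\beta\ \text{ for all }t\ge r_j.$$
A good index has $v_j=W_{\le j}$. Call the other indices in $\{1,\dots,T-1\}$ *bad*, and let $M$ be their number.

From time $r_j$ on, $1-P_t(v_j)$ is a nonnegative martingale whose final value indicates that $j$ is wrong. The maximal inequality with (4), and Markov's inequality with (3), give
$$\mathbb EM\le\frac{38\eta^2T}{\beta}+\frac{4\eta^4T}{\beta^2}=(646\eta+1156\eta^2)T\le\frac T{100}. \tag{5}$$

**(5.) One step makes few predictions.** Fix an entire run of the process, with $W=w$. Partition $\{1,\dots,T-1\}$ into the maximal intervals on which $r_j$ is constant. Let $J=(a,b]$ be one that contains a good index, and let $t$ be the value of $r_j$ on it. Let $a'$ be the largest good index that is at most $a$, or $0$ if there is none. Let $M_J$ count the bad indices in $(a',b]$. We claim that
$$|J|\le4+4M_J. \tag{6}$$

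For every good $j\in J$, we have $P_t(w_{\le j})\ge1-\beta$ and $\delta_j\le\beta$. Thus
$$\langle X_t^j,x^j(w)\rangle\ge1-3\beta,\qquad\langle Y_t^j,y^j(w)\rangle\ge1-3\beta.$$
Since $Z_0=0$, this forces $t\ge1$. Step $t$ leaves one variable unchanged, and by symmetry we assume $Y_t=Y_{t-1}$.

Let $W'$ be a random word with the conditional law of $W$ given the first $t-1$ steps of our run. For good $j\in J$, the bound on $\delta_j$ at time $t-1$ gives $\mathbb E\langle y^j(W'),y^j(w)\rangle\ge1-4\beta$. This inner product is at most $1$, and it vanishes when the labels differ. So
$$\Pr\big(\gamma(W'_{\le j-1})\ne\gamma(w_{\le j-1})\big)\le4\beta\qquad\text{for every good }j\in J. \tag{7}$$

We next locate the point where $W'$ leaves $w$. If $a'>0$, then $a'$ is good and $r_{a'}\le t-1$. Whether or not $a'>0$, we therefore have
$$\Pr(W'_{\le a'}=w_{\le a'})\ge1-\beta.$$
On the other hand, $t=r_{a+1}=t_{a+2}$, so no word of length $a+2$ is heavy at time $t-1$. Thus
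$$\Pr(W'_{\le a+2}=w_{\le a+2})<1-\eta.$$
With probability at least $\eta-\beta=16\beta$, the longest common prefix of $W'$ and $w$ consequently has length $p\in[a',a+1]$.

To prove (6), we may assume $|J|>4$, so that $p<b-1$ on this event. Apply (2) to the prefixes of length $b-1$. It gives at least $(b-1-p)/2\ge|J|/2-1$ indices $j\in(a',b]$ with $\gamma(W'_{\le j-1})\ne\gamma(w_{\le j-1})$. At most $M_J$ of them are bad, and the good ones all lie in $J$. Comparing with the sum of (7) over the good indices of $J$, we obtain
$$16\beta\,\big(|J|/2-1-M_J\big)\le4\beta|J|,$$
which is (6).

**(6.) Summation.** The intervals $J$ containing a good index have distinct times $t\in[1,N]$, so there are at most $N$ of them. Their associated intervals $(a',a]$ are pairwise disjoint, since a good index separates any two. Hence $\sum_JM_J\le2M$, and summing (6) gives
$$T-1-M\le4N+8M.$$
Also $N\ge1$ on every run, because $\operatorname{dist}(0,S)^2=2$ prevents the root from being a leaf. Therefore $5N\ge T-9M$. By (5), $\mathbb EN\ge0.91\,T/5\ge T/6$. ∎

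We now charge $\varepsilon$ for each step. The cheapest way of approaching $S$ then defines a function with defect at most $\varepsilon$, and Theorem 1 makes this function large at the origin.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $d\ge1$ and $\varepsilon>0$, there are a finite set $S\subset\Theta_d$ and a function $F:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ such that:*

*(a) $F$ is separately $\varepsilon$-convex, 1-smooth, and 1-Lipschitz on $\Theta_d$;*

*(b) $F=0$ on $S$, and $F(0)\ge c_0\min\{1,\varepsilon d\}$;*

*(c) every separately $\varepsilon'$-convex $G$ on $\Theta_d$ satisfies $G(0)\le|S|^{-1}\sum_{s\in S}G(s)+2d\varepsilon'$.*

*In particular, $\operatorname{cost}(F;\Theta_d)\ge\frac{c_0}{2}\min\{1,\varepsilon d\}$.*

*Proof.* Put $T=\max\{1,\lfloor d/K\rfloor\}$, so that $d/(2K)\le T\le d$. The set $S$ above uses at most $d$ coordinates of each variable, and only one if $T=1$. We can therefore regard it as a subset of $\Theta_d$. Theorem 1 still applies, because setting unused coordinates to zero preserves splitting processes and does not increase the distance to $S$. Applying (1) to the canonical process proves (c).

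**(1.) The function.** Define
$$f(z)=\inf\ \mathbb E\big[\varepsilon N+\operatorname{dist}(Z_\infty,S)^2\big],$$
where the infimum is over all splitting processes starting at $z$. Then $0\le f\le\operatorname{dist}(\cdot,S)^2$. Joining two processes under a new root adds one step, so $f$ is separately $\varepsilon$-convex. Theorem 1 gives
$$f(0)\ge\min\{\eta^4,\varepsilon T/6\}.$$
Every process starting at $z$ is a translate of one starting at $0$. Hence
$$f(z)-|z|^2=\inf_{Z_0=0}\ \mathbb E\Big[\varepsilon N+\min_{s\in S}\big(2\langle z,Z_\infty-s\rangle+|Z_\infty-s|^2\big)\Big],$$
which is concave in $z$.

**(2.) Smoothness.** Following Lasry and Lions [8], put
$$\hat f(z)=\sup_v\big(f(z+v)-2|v|^2\big).$$
As a supremum of separately $\varepsilon$-convex functions, $\hat f$ is separately $\varepsilon$-convex. Since $f(z+v)\le2\operatorname{dist}(z,S)^2+2|v|^2$, we have $f\le\hat f\le2\operatorname{dist}(\cdot,S)^2$. Moreover,
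$$\begin{aligned}
\hat f(z)+2|z|^2&=\sup_u\big(f(u)-2|u|^2+4\langle u,z\rangle\big),\\
\hat f(z)-2|z|^2&=\sup_u\big(f(u)-|u|^2-|u-2z|^2\big).
\end{aligned}$$
The first function is convex. The second is concave, because the expression being maximized is jointly concave in $(u,z)$. A function with these two properties is differentiable and has a 4-Lipschitz gradient.

The gradient vanishes on $S$, where $\hat f$ attains its minimum. Since $\Theta_d$ has diameter $2\sqrt2$, we get $|\nabla\hat f|\le8\sqrt2<12$ on $\Theta_d$. Thus $F=\hat f/12$ satisfies (a) and (b).

**(3.) The cost.** Suppose $G$ is separately convex and $|F-G|\le\rho$ on $\Theta_d$. By (c), $F(0)-\rho\le G(0)\le\rho$, so $\rho\ge F(0)/2$. ∎

Part (c) has two further consequences. First, merely reducing the defect to $\frac{c_0}4\min\{\varepsilon,1/d\}$ already costs $\frac{c_0}4\min\{1,\varepsilon d\}$. Second, any separately convex replacement that keeps all the global minimizers of $F$ also makes the origin a global minimizer. For $\varepsilon=1/d$, the true excess loss at the origin is at least $c_0$.

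## 5 Noise Mechanism for Convexification

The matching upper bounds come from two standard operations: average the objective over weight noise, and then add weight decay.

**Theorem 3.** *Let $\varepsilon,\tau>0$, and let $F$ be separately $\varepsilon$-convex.*

*(a) Suppose $F\in C^2(\mathbb R^n)$ has bounded Hessian and $|\operatorname{tr}\nabla^2F|\le\tau$. For any number of variables, and any $\Theta$ inside the ball of radius $R$ about the origin,*
$$\operatorname{cost}(F;\Theta)\le\tfrac R2\sqrt{\varepsilon\tau}.$$

*(b) If $F$ is defined and 1-Lipschitz on $\Theta_d$, then $\operatorname{cost}(F;\Theta_d)\le C(\varepsilon d)^{1/3}$.*

*Proof.* **(1.) Noise turns a small defect into small negative curvature.** Let $\varphi$ be $\varepsilon$-convex on an interval. In one dimension, the convex envelope is computed from two-point combinations, so it lies between $\varphi-\varepsilon$ and $\varphi$. Thus $\varphi$ is within $\varepsilon/2$ of a convex function $\psi$.

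Let $q\ge0$ be $C^2$ and compactly supported inside the interval. Since $\int q''\psi\ge0$,
$$\int q''\varphi\ge-\frac\varepsilon2\int|q''|.$$
The same holds on the whole line if $q$ is Gaussian and $\varphi$ grows at most quadratically.

Now let the noise $\xi$ have a Gaussian density $\rho$, or a compactly supported $C^2$ density $\rho$ that keeps $z+\xi$ in the interior of the domain. Let $v$ be a unit vector within one variable. Differentiating the density and integrating along lines parallel to $v$ gives
$$\partial_v^2\,\mathbb EF(z+\xi)=\int F(z+\xi)\,\partial_v^2\rho(\xi)\,d\xi\ge-\frac\varepsilon2\,\|\partial_v^2\rho\|_{L^1}. \tag{8}$$

**(2.) Bounded trace.** Take $\xi\sim\mathcal N(0,\sigma^2I)$. Then $\|\partial_v^2\rho\|_{L^1}=4/(\sigma^2\sqrt{2\pi e})\le\sigma^{-2}$. By (8), the function
$$G(z)=\mathbb EF(z+\xi)+\frac{\varepsilon}{4\sigma^2}\Big(|z|^2-\frac{R^2}2\Big)$$
is separately convex. The heat equation gives $|\mathbb EF(z+\xi)-F(z)|\le\sigma^2\tau/2$. Hence, on $\Theta$,
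$$|G-F|\le\frac{\sigma^2\tau}2+\frac{\varepsilon R^2}{8\sigma^2}.$$
Choosing $\sigma^2=\frac R2\sqrt{\varepsilon/\tau}$ proves (a).

**(3.) Lipschitz objectives.** If $\varepsilon d\ge1$, a constant $G$ suffices. Otherwise put $b=(\varepsilon d)^{1/3}$ and $a=b/\sqrt{2d}$. Let the $2d$ coordinates of $\xi/a$ be independent with density $q(s)\propto(1-s^2)_+^3$. Then $|\xi|\le b$, and each variable of $\xi$ has norm at most $b/\sqrt2$.

The scores $\zeta_i=(q'/q)(\xi_i/a)$ are independent and centered, with finite variance $I=\int (q')^2/q$. Where $\rho>0$,
$$a^2\,\frac{\partial_v^2\rho}{\rho}=\sum_iv_i^2\,\frac{q''}{q}(\xi_i/a)+\sum_{i\ne j}v_iv_j\zeta_i\zeta_j.$$
The last sum has second moment at most $2I^2$. Therefore
$$\|\partial_v^2\rho\|_{L^1}\le\frac{\|q''\|_{L^1}+\sqrt2\,I}{a^2}\le\frac{Cd}{b^2}.$$
For $z\in\Theta_d$, the point $(1-b)z+\xi$ lies in the interior of $\Theta_d$. By (8),
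$$G(z)=\mathbb EF\big((1-b)z+\xi\big)+\frac{C\varepsilon d}{b^2}|z|^2$$
is separately convex. It differs from $F$ by at most $(\sqrt2+1)b+2C\varepsilon d/b^2=O(b)$, which proves (b). ∎

Combining the two directions gives the main result.

**Theorem 4.** *(a) Let $\omega(\varepsilon,d)$ be the supremum of $\operatorname{cost}(F;\Theta_d)$ over all 1-Lipschitz, separately $\varepsilon$-convex $F$ on $\Theta_d$. Then*
$$c\min\{1,\varepsilon d\}\le\omega(\varepsilon,d)\le C(\varepsilon d)^{1/3}.$$
*In particular, $\omega(\varepsilon,d)\to0$ if and only if $\varepsilon d\to0$.*

*(b) Let $0<\varepsilon\le\tau$. Let $\omega_{\rm tr}(\varepsilon,\tau)$ be the supremum of $\operatorname{cost}(F;\Theta_d)$ over all $d$ and all two-variable objectives as in Theorem 3(a). Then*
$$c\sqrt{\varepsilon\tau}\le\omega_{\rm tr}(\varepsilon,\tau)\le\sqrt{\varepsilon\tau/2}.$$

*Proof.* Part (a) follows from Theorems 2 and 3(b). The upper bound in (b) is Theorem 3(a) with $R=\sqrt2$.

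For the lower bound in (b), put $d=\lfloor\sqrt{\tau/\varepsilon}\rfloor$ and take $F$ from Theorem 2 with defect $1/d$. Convolve it with a smooth probability density of sufficiently small support. The result $\tilde F$ is $C^\infty$, 1-smooth and separately $(1/d)$-convex, and its cost is at least $c_0/4$. In particular, $|\operatorname{tr}\nabla^2\tilde F|\le2d$.

The objective $(\varepsilon d/2)\tilde F$ therefore has defect at most $\varepsilon$ and Hessian trace at most $\varepsilon d^2\le\tau$ in absolute value. Its cost is at least $c_0\varepsilon d/8\ge c_0\sqrt{\varepsilon\tau}/16$. ∎

Thus, for objectives with bounded Hessian trace, ***no mechanism improves on weight noise with weight decay by more than a constant factor in the worst case.***

## 6 Examples

### 6.1 A Tree-Structured Graph

The obstruction occurs in graphs without circles, that is, without weight sharing. Consider the output
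$$o(x,y)=a^{\top}\tanh(Ax+By+b), \tag{9}$$
where $x,y$ are trainable and $a,A,B,b$ are fixed. We use one sample with label $0$. The three losses treated in [14] then become $\ell(o)=o^2/2$, $\ell(o)=|o|$, and, for cross entropy after a sigmoid, $\ell(o)=\log(1+e^o)$.

**Theorem 5.** *For each of these losses and every $d$, there is a graph (9) whose objective on $\Theta_d$ is 1-Lipschitz, 1-smooth and separately $(1/d)$-convex, and has cost at least $c$.*

*Proof.* Take $\tilde F$ as in the proof of Theorem 4, and put $H=1+\tilde F/2$. With a sufficiently narrow mollifier, $H$ meets all three bounds with room to spare. Its cost is at least $c_0/8$.

Each loss, restricted to $o>0$ in the first two cases, is a smooth diffeomorphism onto $(0,\infty)$. Networks with one hidden layer and a smooth non-polynomial activation approximate any $C^2$ function, together with its first two derivatives, uniformly on compact sets [12, Theorem 4.1]. Approximating $\ell^{-1}\circ H$ in this way makes $\ell\circ o$ arbitrarily close to $H$ in $C^2(\Theta_d)$. A uniform error $\delta$ increases the defect by at most $2\delta$ and changes the cost by at most $\delta$. ∎

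This argument gives no bound on the width of the graph.

### 6.2 Two Scalar Weights

Theorem 4 leaves room for a bound $C(d)\,\varepsilon$ in each fixed dimension. An explicit function rules this out.

**Theorem 6.** *For $0<\varepsilon\le3/64$, there is a separately $\varepsilon$-convex $F\in C^2([0,1]^2)$, with first and second derivatives bounded by an absolute constant, such that $\operatorname{cost}(F;[0,1]^2)\ge\varepsilon^{2/3}/50$.*

*Proof.* Put $h=(\varepsilon/3)^{1/3}\le1/4$. Let $\kappa$ be the even function with $\kappa(0)=\kappa'(0)=0$ and $\kappa''(t)=(h-|t|)_+$. Define
$$g(x,y)=\frac{|x-y|^3+x^3+y^3-3xy(x+y)}{12},\qquad F(x,y)=g(x,y)-\kappa(x-y).$$
Then $g_{xx}=(x-y)_+$ and $g_{yy}=(y-x)_+$.

**(1.) The defect.** Let $\chi\in C^1(\mathbb R)$ vanish for $t\le-h$, with $\chi''=\kappa''$ on $(-h,h)$, $\chi''=-h$ on $(h,2h)$, and $\chi''=0$ afterwards. Its slope rises to $h^2$ and returns to zero within an interval of length $3h$. Hence $0\le\chi\le3h^3=\varepsilon$.

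The function $F(x,y)+\chi(x-y)$ is $C^1$, and its piecewise second derivative in $x$ is nonnegative. It is therefore convex in $x$, so $F$ is $\varepsilon$-convex in $x$. The same holds in $y$ by symmetry.

**(2.) The cost.** Let $m$ be a positive integer and $s=1/(2m)$. Start at $(1/2,1/2)$. From a point $(p,p)$, split $x$ between $0$ and $p+s$, and then split $y$ between $0$ and $p+s$. Stop as soon as a coordinate becomes $0$ or the process reaches $(1,1)$.

Along each split of $x$, the function $g$ equals an affine function plus $(x-p)_+^3/6$. Along each split of $y$, it is affine. Thus
$$\mathbb Eg(Z_\infty)-g(Z_0)\le ms^3/6.$$
Each split continues with probability $p/(p+s)$, so the process reaches $(1,1)$ with probability $1/4$. Otherwise it stops with $|x-y|\ge1/2$, where
$$\kappa(x-y)\ge\frac{h^2}{2}\Big(\frac12-h\Big)\ge\frac{h^2}8.$$
It follows that $F(Z_0)-\mathbb EF(Z_\infty)\ge3h^2/32-ms^3/6$. By (1), the corresponding difference is at most zero for every separately convex function. Letting $m\to\infty$, the cost is at least $3h^2/64\ge\varepsilon^{2/3}/50$. ∎

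## 7 Conjectured Rate

Theorem 4 determines the threshold in the dimension and the dimension-free rate. It does not determine the exponent of $\varepsilon$ when the dimension is fixed. For two scalar variables, Theorems 3 and 6 give, after rescaling,
$$c\,\varepsilon^{2/3}\le\omega(\varepsilon,1)\le C\varepsilon^{1/3}$$
for small $\varepsilon$. We conjecture that the lower bound has the correct order. We have no proof of this.

## 8 Conclusion

Near-convexity in each variable does not by itself make a neural graph convexifiable by a small change. With two variables of dimension $d$, a defect of $o(1/d)$ is necessary and sufficient for the worst-case cost to vanish, whereas $o(1/\log d)$ suffices with one variable. Under a bound $\tau$ on the Hessian trace, the best possible guarantee is $\Theta(\sqrt{\varepsilon\tau})$, and weight noise with weight decay achieves it.
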